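# Distributed Laplacian solving and non-linear phase estimation with polylogarithmically many wake-ups per agent

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies how much communication a large network needs in order to estimate its own state. Agents operate in synchronous slots and exchange short packets over reliable links, but only when both endpoints are awake. We develop a randomized method, TENT, that solves linear systems in the weighted Laplacian of any connected $N$-agent network. For polynomially bounded weights and inverse polynomial accuracy, it needs $\mathrm{polylog}\,N$ wake-ups per agent, including all preprocessing and without knowledge of the topology. In the standard CONGEST model, the same method takes $\tilde O(\sqrt N+D)$ rounds, where $D$ is the diameter. This removes the factor $N^{o(1)}$ from the best previous solvers and matches the known worst-case lower bound up to logarithmic factors. We then consider non-linear measurements of phase differences, such as line flows in a power grid, whose slopes vary within a bounded ratio. Each agent estimates its own phase with the asymptotic variance of centralized weighted non-linear least squares, at a cost up to time $t$ that is polylogarithmic in both $N$ and $t$.

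**Keywords:** Distributed estimation, Non-linear least squares, Laplacian systems, Sleeping model, Algebraic multigrid

## 1 Introduction

We consider networks in which each agent has an unknown state and the sensors measure non-linear functions of the differences between neighboring states. The main example is phase estimation in a power grid. Radios dominate the energy budget of such systems, so we seek centralized accuracy while every radio is off almost all the time.

Sahu, Jakovetić, Bajović and Kar [1] address this goal, with the power grid as their motivating example. Their estimator CREDO-NL extends the linear method of [2] and uses a link only when both endpoints are awake. They report a mean square error (MSE) of $O(1/t)$ with $O(t^{1/2+\epsilon})$ transmissions per agent. The network is fixed in their analysis, and every packet carries the entire parameter vector.

In a grid, however, the parameter has one coordinate per agent, so the size of the network is itself a main source of cost. Collecting the data at one agent can send $\Omega(N)$ numbers over one link. Iterations in which all agents average with their neighbors need at least as many steps as the diameter. We ask whether every network can do the job with only $\mathrm{polylog}\,N$ short packets per link.

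Even for linear measurements, this asks for an extremely economical solver for Laplacian systems. Our contributions are as follows.

We construct a solver that uses two operations: exchanging numbers with neighbors, and summing numbers over disjoint connected clusters. For polynomially bounded weights and inverse polynomial accuracy, it uses $\mathrm{polylog}\,N$ of these operations on every connected graph.

Under the same conditions, we deduce a bound of $\mathrm{polylog}\,N$ wake-ups per agent. When all agents stay awake, we deduce round complexities that match known lower bounds up to logarithmic factors.

We then give a streaming estimator for non-linear difference measurements with comparable slopes. It attains the centralized asymptotic covariance at a cost polylogarithmic in $N$ and $t$.

We now review related work. Growing batches are known to reduce communication as a function of $t$ [3]; our concern is the dependence on $N$. The connection between difference measurements and Laplacians is surveyed in [4]. Consensus+innovations estimators in which each agent tracks only some coordinates appear in [5].

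Laplacian systems can be solved sequentially in nearly linear time [6], and in parallel with polylogarithmic depth [7]. These methods create edges between distant vertices, which are expensive to simulate in a network. Forster et al. [8] controlled this expense with a recursion on graph minors and obtained $N^{o(1)}(\sqrt N+D)$ rounds. Anagnostides et al. [9] refined the bound to $N^{o(1)}\mathrm{SQ}(G)$ for a known topology, where $\mathrm{SQ}(G)$ is the shortcut quality of the graph. To our knowledge these are the best previous bounds, and their overhead exceeds every power of $\log N$.

The communication model of [1] is essentially the sleeping model of distributed computing [10]. Spanning trees [11, 12] and shortest paths [13] need only polylogarithmically many wake-ups in that model. Lower bounds for other graph problems are given in [14].

Our method draws on several earlier ideas:

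- Adaptive algebraic multigrid [15, 16] runs the current solver on random vectors and builds new coarse spaces from the errors that survive.
- The cut-matching game [17] tracks a Frobenius potential through random projections.
- Localizing an embedding into disjointly supported functions is central to [18].
- Telescoping sums of smooth partitions of unity occur in Lipschitz extension [19] and in $\ell_1$-oblivious routing [20].

The new step is Lemma 3. It shows that a single random family of disjoint tent functions removes, in expectation, an inverse polylogarithmic fraction of the remaining error energy, on every graph. No recursion, sparsification or elimination is needed.

Section 2 gives the model, Section 3 the algorithm, and Section 4 the main results. Sections 5 and 6 discuss limitations and conclude. All proofs are in Appendix A.

## 2 Model and preliminaries

### 2.1 Sensing and network models

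**Assumption 1.** The network is a connected simple undirected graph $G=(V,E)$ on $N\ge2$ agents. Agents have distinct identifiers of $O(\log N)$ bits, and one of them, called agent 1, is the reference. Time is divided into common slots. In each slot an agent is awake or asleep. An awake agent may send one packet on each incident link. The packet is delivered if and only if the other endpoint is awake.

A packet holds $O(1)$ real numbers unless a bound in bits is stated.

**Assumption 2.** Each link $e$ has an integer weight $w_e\ge1$, known to its endpoints. All agents know $N$ and a power of two $U\ge\max\{4,N,\max_e w_e\}$. They have no other knowledge of the topology.

Throughout, $\Lambda=\log_2U$. The solver needs only Assumptions 1 and 2.

For estimation, let $\theta\in\mathbb R^N$ be unknown, with $\theta_1=0$. Orient each link $e=(n,m)$ arbitrarily and put $\delta_e=\theta_n-\theta_m$. In each slot $t\ge 1$, one designated endpoint of $e$ observes

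$$y_e(t)=f_e(\delta_e)+\gamma_e(t).\tag{1}$$

The noises are independent across links and i.i.d. in time, with mean zero and variance $\sigma_e^2\in(0,\infty)$. Only the observing agent needs to know $f_e$, $\sigma_e$ and the interval $I_e$ below.

**Assumption 3.** Each $f_e$ is continuously differentiable on a compact interval $I_e$ whose interior contains $\delta_e$. There are known constants $\lambda>0$ and $1\le\kappa\le U/2$ such that

$$\lambda w_e\le\omega_e(\delta):=\frac{f_e'(\delta)^2}{\sigma_e^2}\le\kappa\lambda w_e\qquad\text{for all }\delta\in I_e .$$

**Example: phase estimation from line flows.** In the power grid model of [1], $f_e(\delta)=a_e\sin\delta$, where $a_e$ is the product of two voltage magnitudes and a line admittance. Let $G$ be the graph of metered lines and $I_e=[-\alpha,\alpha]$ with $\alpha<\pi/2$. Take $\lambda\le\min_e(a_e\cos\alpha/\sigma_e)^2$ and $w_e=\lfloor(a_e\cos\alpha/\sigma_e)^2/\lambda\rfloor$. Assumption 3 then holds with $\kappa=2/\cos^2\alpha$.

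### 2.2 Preliminaries: centralized estimation and Laplacian systems

Let $A$ be the link–agent incidence matrix with the column of agent 1 deleted. The centralized weighted non-linear least squares (WNLS) estimator of $(\theta_n)_{n\ne1}$ is asymptotically normal [1, Proposition 1], with covariance

$$\Sigma_c=\big(A^\top\mathrm{diag}(\omega_e(\delta_e))\,A\big)^{-1}.$$

This is our benchmark. For Gaussian noise it is the Cramér–Rao bound.

Let $L$ be the Laplacian with weights $w_e$. For a matrix $F$ with one row $F(n)$ per agent, define the energy

$$\mathcal E(F)=\mathrm{tr}(F^\top LF)=\sum_{e=(n,m)}w_e\|F(n)-F(m)\|^2 .$$

Write $\mathcal E(F,F')=\mathrm{tr}(F^\top LF')$ and, for vectors, $\|x\|_L=\mathcal E(x)^{1/2}$. Assumption 2 and the Cauchy–Schwarz inequality along a path give

$$\sum_ew_e\le U^3/2,\qquad \|F(n)-F(m)\|^2\le N\,\mathcal E(F)\quad\text{for all }n,m.\tag{2}$$

In a *Laplacian system*, agent $n$ holds $b_n$, where $\sum_nb_n=0$, and must output $x_n$. The output has *accuracy* $\varepsilon$ if $\|x-x^*\|_L\le\varepsilon\|x^*\|_L$, where $Lx^*=b$.

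### 2.3 Preliminaries: distributed operations

We use two operations.

- In an *exchange*, every agent sends a number to its neighbors.
- In a *cluster sum*, a spanning subgraph $G'$ of $G$ is given, and every agent knows which of its links lie in $G'$. Each agent supplies a number and learns the sum over its connected component in $G'$.

A cluster sum is a special case of one round of the minor-aggregation model [24].

In the CONGEST model, all agents are always awake, packets have $O(\log N)$ bits, and the cost is the number of rounds. The following result comes from [21–23]; see the simulation theorems in [24, 25]. The notation $\tilde O$ hides factors of $\mathrm{polylog}\,N$.

**Proposition 1.** In CONGEST, a cluster sum of $\mathrm{polylog}(N)$-bit numbers can be computed with high probability in

- $\tilde O(\sqrt N+D)$ rounds on every graph of hop diameter $D$;
- $\tilde O(D)$ rounds on graphs excluding a fixed minor;
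- $\tilde O(\mathrm{SQ}(G))$ rounds if the topology is known in advance.

**Communication efficiency.** In the model of Assumption 1, the cost $\mathcal C_t$ is the largest number of slots, up to time $t$, in which any one agent is awake. Listening and transmitting are both charged.

## 3 TENT: a communication efficient distributed solver and estimator

The solver is a list of corrections. It is built by testing the corrections found so far and appending one that acts on the errors they leave. Set

$$d=10\Lambda,\quad J=7\Lambda,\quad Q=U^6,\quad r_j=2^{-j}U^2,\quad \beta=2^{-24}d^{-3}J^{-2},\quad T=\lceil9\Lambda/\beta\rceil .$$

Thus $T=O(\Lambda^6)$.

**Corrections.** Consider a partition of $V$ into connected clusters and a function $\varphi:V\to\mathbb R$. For a cluster $C$, let $\varphi_C$ equal $\varphi$ on $C$ and zero elsewhere. Let $g_C$ be the power of two satisfying

$$\frac1{4\mathcal E(\varphi_C)}<g_C\le\frac1{2\mathcal E(\varphi_C)},$$

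and let $g_C=0$ if $\mathcal E(\varphi_C)=0$. The associated *correction* is

$$x\leftarrow x+B(b-Lx),\qquad B=\sum_Cg_C\,\varphi_C\varphi_C^\top .\tag{3}$$

One exchange gives each agent its entry of $b-Lx$, and one cluster sum gives it $\varphi_C^\top(b-Lx)$. So a correction takes two operations.

If $Lx^*=b$, corrections $B_1,\dots,B_i$ multiply the error $x-x^*$ by

$$P_i=(I-B_iL)\cdots(I-B_1L),\qquad P_0=I .$$

**Grids.** Let $u_1,\dots,u_d\in\mathbb R^N$ be given. A *grid* has a scale $r>0$ and a shift $s\in\{0,\dots,Q-1\}^d$. It assigns to agent $n$ the integers $a_k(n)=\lfloor Qu_k(n)/r\rfloor+s_k$, and from them a *label* and a *height*:

$$\ell(n)=\big(\lfloor a_k(n)/Q\rfloor\big)_{k\le d},\qquad \tau(n)=\frac1Q\min_{k\le d}\mathrm{dist}\big(a_k(n),Q\mathbb Z\big).\tag{4}$$

The label identifies a cell of the grid. The height is a tent that falls to zero at the boundary of the cell.

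**Setup.** For $i=1,\dots,T$, the agents do the following, with fresh randomness.

1. They draw independent uniform sign vectors $\xi_1,\dots,\xi_d\in\{\pm1\}^N$, each agent drawing its own entries. They compute the *test vectors* $u_k=P_{i-1}\xi_k$ by running the existing corrections from $\xi_k$ with $b=0$.
2. Agent 1 draws a uniform $j\in\{1,\dots,J\}$ and two independent uniform shifts $s,s'$. It distributes them by cluster sums over $G$.
3. Each agent computes $(\ell,\tau)$ for the *fine grid* $(r_j,s)$ and $(\ell',\tau')$ for the *coarse grid* $(r_{j-1},s')$. It sets $\varphi=\min(\tau,\tau')$.
4. Neighbors exchange their labels and values of $\varphi$. The clusters are the components of the subgraph of links whose endpoints agree in both labels. A cluster sum of $\varphi(n)(L\varphi_C)(n)$ gives $\mathcal E(\varphi_C)$. This defines $B_i$ through (3).

A *sweep* applies $B_1,\dots,B_T$ in order. Let $Sb$ denote the result of one sweep started at zero with right-hand side $b$.

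**Estimator.** After the setup, the estimate is refreshed at times $t_0$ and $t_{\nu+1}=t_\nu+\lceil t_\nu/\ln t_\nu\rceil$. The starting time $t_0$ is specified in the proof of Theorem 4.3.

At time $t_\nu$, the observer of link $e$ projects its sample mean onto the interval $f_e(I_e)$ and applies $f_e^{-1}$, obtaining $z_e$. It sends $z_e$ and $\hat w_e=\omega_e(z_e)/\lambda$ to the other endpoint. Define

$$\tilde\theta=\arg\min_{x:\,x_1=0}\ \sum_{e=(n,m)}\hat w_e(x_n-x_m-z_e)^2 .\tag{5}$$

Then $\hat L\tilde\theta=\hat b$, where $\hat L$ is the Laplacian with weights $\hat w_e$. The entry $\hat b_n$ is the signed sum of $\hat w_ez_e$ over the links at $n$. Starting from zero, the agents perform $\lceil2\kappa\ln t_\nu\rceil$ iterations of

$$x\leftarrow x+\kappa^{-1}S(\hat b-\hat Lx).\tag{6}$$

Finally they subtract $x_1$ from all entries, using one cluster sum. The estimate $x_n(t)$ is agent $n$'s entry from the last completed refresh, or zero if there is none.

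## 4 Main results

All constants implicit in the operation, wake-up and slot counts of Theorem 4.1, Theorem 4.2(a, b) and Theorem 4.3 are absolute.

**Theorem 4.1.** *Let Assumptions 1 and 2 hold. The setup uses $O(\Lambda^{13})$ exchanges and cluster sums, and a sweep uses $O(\Lambda^6)$. With probability at least $1-U^{-2}$,*

$$\|P_Tx\|_L\le U^{-1}\|x\|_L\qquad\text{for all }x\in\mathbb R^N.\tag{7}$$

*On this event, every sweep reduces the error of every Laplacian system by a factor of at least $U$.*

The next theorem converts these operations into communication.

**Theorem 4.2.** *Let Assumptions 1 and 2 hold.*

*(a) The setup can be carried out with $O(\Lambda^{13})$ wake-ups per agent in $O(N\Lambda^{13})$ slots, and succeeds with probability at least $1-1/U$. After a successful setup, any Laplacian system can be solved to any accuracy $\varepsilon\in(0,1)$ with $O(\Lambda^6+\Lambda^5\log(1/\varepsilon))$ wake-ups per agent.*

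*(b) Suppose the $b_n$ are integers with $|b_n|\le U$. Then accuracy $1/U$ is reached, with probability at least $1-1/U$, using packets of $O(\Lambda)$ bits, $\Lambda^{O(1)}$ wake-ups per agent and $N\Lambda^{O(1)}$ slots. These counts include the setup.*

*(c) Suppose in addition that $U\le N^{O(1)}$. In CONGEST, accuracy $1/U$ is reached, with probability $1-O(1/N)$, in $\tilde O(\sqrt N+D)$ rounds. The bound is $\tilde O(D)$ for graphs excluding a fixed minor, and $\tilde O(\mathrm{SQ}(G))$ if the topology is known.*

Since $U$ is only an upper bound, any accuracy $\varepsilon$ is obtained in (b) by taking $U\ge1/\varepsilon$. The last theorem concerns estimation.

**Theorem 4.3.** *Let Assumptions 1–3 hold. The estimator starts at a time $t_0\le N(\kappa\Lambda)^{O(1)}$, and for all $t\ge2$,*

$$\mathcal C_t=O\big(\Lambda^{13}+\kappa\Lambda^6\log^3t\big).$$

*Condition on any successful outcome of the setup, which does not use the data. Then every refresh solves the system $\hat L\tilde\theta=\hat b$ with error $\|x-\tilde\theta\|_L\le\|\tilde\theta\|_L/t_\nu$. For a fixed network, as $t\to\infty$, we have $x(t)\to\theta$ almost surely, and on the coordinates $n\neq1$,*

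$$\sqrt t\,(x(t)-\theta)\Longrightarrow\mathcal N(0,\Sigma_c),\qquad t\,\mathbb E\big[(x_n(t)-\theta_n)^2\big]\to[\Sigma_c]_{nn}.$$

**Remark 1.** Already for accuracy $1/2$, Laplacian systems require $\tilde\Omega(\sqrt N+D)$ rounds in the worst case [8]. They require $\tilde\Omega(\mathrm{SQ}(G))$ rounds on every graph, even a known one [9]. Theorem 4.2(c) therefore settles the round complexity up to logarithmic factors: in the worst case for unknown topologies, and graph by graph for known ones.

**Remark 2.** For the line flow model, one CREDO-NL packet contains $N-1$ numbers. With $U\le N^{O(1)}$ and bounded $\kappa$, Theorem 4.3 sends only $\mathrm{polylog}(Nt)$ numbers over each link during the first $t$ slots. The tasks differ: CREDO-NL treats more general sensing functions and gives every agent the whole vector. Giving the whole vector to an agent with a single link cannot be done at polylogarithmic cost.

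## 5 Discussion

The overhead of [8, 9] comes from nesting solvers, so that costs multiply across levels. In TENT, each correction acts directly on the original graph and costs add.

The result has several limitations. The exponents and constants are large, and we make no claim of practical speed. The wake-up bounds and the CONGEST bounds come from different implementations of the cluster sum; we do not obtain both at once. The schedule needs a common clock and reliable links. The covariance statement is asymptotic in $t$, although the cost bound holds for all $N$ and $t$. Finally, adding power injection measurements to the line flows generally gives an information matrix that is not a Laplacian, and that case is not covered.

## 6 Conclusions

With polynomially bounded weights, every connected network can solve its own Laplacian systems to inverse polynomial accuracy using polylogarithmically many exchanges and cluster sums. This yields polylogarithmic wake-up counts and round complexities that are optimal up to logarithmic factors. For non-linear difference measurements with comparable slopes, it yields centralized asymptotic accuracy at polylogarithmic cost. It remains open to find the smallest power of $\log N$, to remove the randomness, and to treat other sparse sensing models.

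## Appendix A: Proof of main results

### Proof of Theorem 4.1

For a correction with tents $\varphi_C$ and a matrix $F$, define the *gain*

$$\Gamma(F)=\sum_{C:\ \mathcal E(\varphi_C)>0}\frac{\|F^\top L\varphi_C\|^2}{\mathcal E(\varphi_C)} .$$

The first lemma shows that no correction can do harm.

**Lemma 1.** *Every correction satisfies $\mathcal E((I-BL)F)\le\mathcal E(F)-\Gamma(F)/4$.*

*Proof.* Both sides add over columns, so let $F=x$ be a vector. Put $p_C=\varphi_C^\top Lx$ and $h=BLx=\sum_Cg_Cp_C\varphi_C$. Each link meets at most two clusters. Hence

$$\mathcal E(h)\le2\sum_Cg_C^2p_C^2\,\mathcal E(\varphi_C)\le\sum_Cg_Cp_C^2 .$$

Also $\mathcal E(x,h)=\sum_Cg_Cp_C^2$. Therefore

$$\mathcal E(x-h)\le\mathcal E(x)-\sum_Cg_Cp_C^2\le\mathcal E(x)-\Gamma(x)/4.\qquad\square$$

Next we record the properties of the grids. For vectors $u_1,\dots,u_d$, write

$$\rho(n,m)=\max_k|u_k(n)-u_k(m)|,\qquad \mathcal H=\sum_{e=(n,m)}w_e\,\rho(n,m)^2 .$$

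**Lemma 2.** *Fix $u_1,\dots,u_d$ and $j$.*

*(a) If $n$ and $m$ have the same label in a grid of scale $r$, then $\rho(n,m)<r$.*

*(b) Under a uniform shift, the law of $\tau(n)$ depends only on $d$ and $Q$. Consequently $\mu=\mathbb E\varphi(n)$ is the same for all $n$ and $j$. Moreover, $\mu\ge1/(32d)$.*

*(c) For all shifts $s,s'$, we have $\sum_C\mathcal E(\varphi_C)\le2\mathcal H/r_j^2+U^3/Q^2$.*

*Proof.* (a) Equal labels give $|a_k(n)-a_k(m)|\le Q-1$. Hence $Q|u_k(n)-u_k(m)|/r<Q$ for every $k$.

(b) The residues $a_k(n)\bmod Q$ are independent and uniform, which proves the claim about the law. Thus $\varphi(n)$ is the minimum of $2d$ independent variables. Each is below $1/(16d)$ with probability at most $1/(8d)+1/Q\le1/(4d)$, because $Q\ge8d$. So $\varphi(n)\ge1/(16d)$ with probability at least $1/2$.

(c) Fix a link $e=(n,m)$ and put $h_e=\rho(n,m)/r_j+1/Q$. In both grids, $|a_k(n)-a_k(m)|\le Qh_e$ for all $k$.

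Suppose both labels agree. Then $n$ and $m$ lie in the same cluster. Distances to a set, and minima of such distances, are 1-Lipschitz, so $|\varphi(n)-\varphi(m)|\le h_e$.

Suppose instead that a label differs. In that grid, for some $k$, a multiple of $Q$ lies between $a_k(n)$ and $a_k(m)$. The two heights then sum to at most $h_e$, so $\varphi(n)^2+\varphi(m)^2\le h_e^2$.

In either case the link contributes at most $w_eh_e^2$ to $\sum_C\mathcal E(\varphi_C)$. Now use $h_e^2\le2\rho(n,m)^2/r_j^2+2/Q^2$ and (2). $\square$

The following lemma is the main step. The rows of $F$ may have arbitrarily high dimension, while the tents depend only on $d$ numbers per agent.

**Lemma 3.** *Let $U^{-4}\le\mathcal E(F)\le U^3$. Let $u_1,\dots,u_d$ be fixed vectors such that*

$$\|F(n)-F(m)\|\le2\rho(n,m)\ \text{ for all }n,m,\qquad \mathcal H\le4d\,\mathcal E(F).\tag{8}$$

*Then the correction built in steps 2–4 of the setup satisfies*

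$$\mathbb E_{j,s,s'}\,\Gamma(F)\ge2^{-21}d^{-3}J^{-2}\,\mathcal E(F).$$

*Proof.* We write $F$, up to a constant and a small remainder, as an average of combinations of tents with small coefficients. We then pair this representation with $F$.

*Step 1: approximations at each scale.* Consider the grid of scale $r_j$ with a uniform shift. Let $\tau_j(n)$ be the height of $n$. Let $\pi_j(n)$ be the agent with the smallest identifier among those sharing the label of $n$. By Lemma 2(a) and (8),

$$\|F(\pi_j(n))-F(n)\|\le2r_j .\tag{9}$$

Let $\psi(a)=\mathbb E\min(a,\tau)$, where $\tau$ has the height law of Lemma 2(b). Then $\mathbb E\psi(\tau_j(n))=\mu$. Define

$$F^{(j)}(n)=\mu^{-1}\,\mathbb E\big[\psi(\tau_j(n))\,F(\pi_j(n))\big]\quad(1\le j\le J),\qquad F^{(0)}(n)=F(1).$$

For $j\ge1$, the row $F^{(j)}(n)$ is a convex combination of rows satisfying (9). So it lies within $2r_j$ of $F(n)$.

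Since $r_J=U^{-5}$, inequality (2) gives

$$\mathcal E(F-F^{(J)})\le\tfrac12U^3(4r_J)^2=8U^{-7}\le\tfrac14\,\mathcal E(F).$$

By the Cauchy–Schwarz inequality, $|\mathcal E(F,F-F^{(J)})|\le\mathcal E(F)/2$. Since $F^{(0)}$ is constant,

$$\mathcal E\big(F,F^{(J)}-F^{(0)}\big)\ge\tfrac12\,\mathcal E(F).\tag{10}$$

*Step 2: consecutive approximations differ by an average of tents.* Fix $j$ and draw the fine and coarse grids. Let $\pi(n)$ be the representative of $n$ in the fine grid. For $j\ge2$, let $\pi'(n)$ be its representative in the coarse grid. For $j=1$, put $\pi'(n)=1$.

Both labels are constant on a cluster $C$. Hence the vector

$$v_C=F(\pi(n))-F(\pi'(n)),\qquad n\in C,$$

does not depend on the choice of $n$. It satisfies

$$\|v_C\|\le6r_j .\tag{11}$$

For $j\ge2$ this follows from (9), since $2r_j+2r_{j-1}=6r_j$. For $j=1$ it follows from (2), which gives $\|v_C\|\le U^2=2r_1$.

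The pair $(\tau(n),\pi(n))$ depends only on $s$. The height $\tau'(n)$ depends only on $s'$ and has the common height law. Averaging over $s'$ first gives

$$\mathbb E_{s,s'}\big[\varphi(n)F(\pi(n))\big]=\mu F^{(j)}(n).$$

For $j\ge2$, averaging over $s$ first gives in the same way

$$\mathbb E_{s,s'}\big[\varphi(n)F(\pi'(n))\big]=\mu F^{(j-1)}(n).$$

For $j=1$ the last identity holds because $\mathbb E\varphi(n)=\mu$. Subtracting, and regarding $v_C$ as a column vector,

$$F^{(j)}-F^{(j-1)}=\mu^{-1}\,\mathbb E_{s,s'}\sum_C\varphi_Cv_C^\top .\tag{12}$$

*Step 3: pairing with $F$.* Sum (12) over $j$ and use (10). With $j$ now uniform,

$$\tfrac12\,\mathcal E(F)\le\frac J\mu\,\mathbb E_{j,s,s'}\sum_C\big\langle v_C,F^\top L\varphi_C\big\rangle .\tag{13}$$

Clusters with $\mathcal E(\varphi_C)=0$ have $L\varphi_C=0$ and contribute nothing. By Cauchy–Schwarz, the inner sum is at most

$$\Big(\sum_C\|v_C\|^2\,\mathcal E(\varphi_C)\Big)^{1/2}\,\Gamma(F)^{1/2}.$$

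By (11), Lemma 2(c) and (8), for every $j,s,s'$,

$$\sum_C\|v_C\|^2\,\mathcal E(\varphi_C)\le72\,\mathcal H+36r_j^2U^{-9}\le288d\,\mathcal E(F)+9U^{-5}\le300d\,\mathcal E(F).$$

Insert this into (13) and apply Jensen's inequality to $\Gamma(F)^{1/2}$. We obtain

$$\mathbb E\,\Gamma(F)\ge\frac{\mu^2\,\mathcal E(F)}{1200\,dJ^2}.$$

The claim follows from $\mu\ge1/(32d)$ and $1200\cdot1024<2^{21}$. $\square$

We now prove the theorem. By Lemma 1, the sequence $\mathcal E(P_i)$ is non-increasing. It starts at $\mathcal E(I)=2\sum_ew_e\le U^3$.

Condition on the first $i-1$ steps, put $F=P_{i-1}$, and suppose $\mathcal E(F)\ge U^{-4}$. The test vectors satisfy $u_k(n)=\langle F(n),\xi_k\rangle$. We claim that (8) holds with probability at least $1/2$.

For a fixed vector $v$, the variable $X=\langle v,\xi_k\rangle$ has $\mathbb EX^2=\|v\|^2$ and $\mathbb EX^4\le3\|v\|^4$. The Paley–Zygmund inequality gives $\mathbb P(|X|\ge\|v\|/2)\ge3/16$. A union bound over pairs shows that the first condition in (8) fails with probability at most

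$$\tfrac12N^2(13/16)^{10\Lambda}\le\tfrac12(4/7)^\Lambda<\tfrac14 .$$

Next, $\mathbb E\rho(n,m)^2\le d\|F(n)-F(m)\|^2$, so $\mathbb E\mathcal H\le d\,\mathcal E(F)$. By Markov's inequality, the second condition fails with probability at most $1/4$. This proves the claim.

The gain is always non-negative. Lemmas 1 and 3 therefore give

$$\mathbb E\big[\mathcal E(P_i)\mid\text{first }i-1\text{ steps}\big]\le(1-\beta)\,\mathcal E(P_{i-1})\quad\text{whenever }\mathcal E(P_{i-1})\ge U^{-4}.$$

Let $Y_i=\mathcal E(P_i)\,\mathbf 1\{\mathcal E(P_i)\ge U^{-4}\}$. By monotonicity, $Y_{i-1}=0$ implies $Y_i=0$. Thus $\mathbb EY_i\le(1-\beta)\,\mathbb EY_{i-1}$, and

$$\mathbb P\big(\mathcal E(P_T)\ge U^{-4}\big)\le U^4\cdot e^{-\beta T}U^3\le U^{-2}.$$

Suppose that $\mathcal E(P_T)<U^{-4}$, and let $x$ be any vector. The matrix $P_T$ fixes constant vectors, so we may subtract a constant and assume $x_1=0$. Then (2) gives $\|x\|^2\le N^2\mathcal E(x)$. Applying Cauchy–Schwarz on each link,

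$$\mathcal E(P_Tx)\le\mathcal E(P_T)\,\|x\|^2\le U^{-2}\,\mathcal E(x).$$

This is (7).

Finally, step $i$ of the setup runs $i-1$ corrections on $d$ vectors and uses $O(d)$ further operations. The total is $O(dT^2)=O(\Lambda^{13})$. A sweep uses $2T$ operations. $\blacksquare$

### Proof of Theorem 4.2

The next lemma is a version of the tree constructions in [11, 12]. We include its proof for completeness.

**Lemma 4.** *Let a spanning subgraph $G'$ be given, and let $0<p<1$. A preparation with $O(\log(N/p))$ wake-ups per agent and $O(N\log(N/p))$ slots succeeds with probability at least $1-p$. It uses packets of $O(\log N)$ bits. After it succeeds, each cluster sum over $G'$ takes $O(1)$ wake-ups per agent and $O(N)$ slots.*

*Proof.* We maintain a forest in $G'$, initially of single vertices. Each agent knows its parent, its depth and the identifier of its root.

An *upward pass* uses slots numbered $N,N-1,\dots,1$, in that order. An agent at depth $h$ wakes in slot $h+1$ to hear its children. If it is not a root, it wakes in slot $h$ to report to its parent. A *downward pass* uses the same slots in reverse order. Each pass costs at most two wake-ups, and all trees run in parallel. Once the trees span the components of $G'$, one pass in each direction computes a cluster sum.

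The trees are merged in phases. Each root tosses a fair coin and announces it by a downward pass. All agents then wake once and tell their neighbors their root, coin and depth. By an upward and a downward pass, each tails tree selects a link $(n,m)$ of $G'$ leading from it to a heads tree, if there is one.

Agent $n$ takes $m$ as its new parent. An upward pass reverses the path from $n$ to the old root and assigns new depths along it. A downward pass gives the remaining agents their new depths and announces the new root. Both passes are timed by the old depths. Heads trees keep their depths. A phase thus costs $O(1)$ wake-ups and $O(N)$ slots.

A tree that does not span its component has a neighboring tree, so it is absorbed with probability at least $1/4$. The expected excess of trees over components therefore shrinks by a factor of at least $4/3$ in each phase. After $O(\log(N/p))$ phases it is at most $p$, and Markov's inequality completes the proof. $\square$

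(a) An exchange takes one slot with everyone awake. Only $T+1$ subgraphs occur, namely $G$ and one for each correction. Prepare each of them once, with $p=1/(2U(T+1))$. This takes $O(T\Lambda)$ wake-ups in total.

Call the setup *successful* if all preparations succeed and (7) holds. The preparations use independent coins, and when they succeed the algorithm is the one analyzed in Theorem 4.1. So the failure probability is at most $U^{-2}+1/(2U)\le1/U$. The setup bounds follow from Theorem 4.1 and Lemma 4. Accuracy $\varepsilon$ takes $\lceil\log_2(1/\varepsilon)/\Lambda\rceil$ sweeps, which gives the remaining bound.

(b) We show that all arithmetic can be done exactly. The values of $\varphi$ are multiples of $1/Q$ in $[0,1/2]$, and the weights are integers. Hence a non-zero $\mathcal E(\varphi_C)$ lies in $[Q^{-2},U^3/8]$. A non-zero $g_C$ is therefore a power of two in $[U^{-3},U^{12}]$. It follows that the entries of each $B_i$ are integer multiples of $U^{-15}$, of magnitude at most $U^{12}$.

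Each correction thus lengthens the binary expansions of the iterates by $O(\Lambda)$ bits. Every run in the setup, and the single final sweep, starts from integer data of magnitude at most $U$ and has at most $T$ corrections. All transmitted numbers, including labels and partial sums, therefore have $O(T\Lambda)=O(\Lambda^7)$ bits. Replace each slot by $O(\Lambda^6)$ slots that carry $O(\Lambda)$ bits each. The claim follows from (a).

(c) When $U\le N^{O(1)}$, Theorem 4.1 and the proof of (b) give $\mathrm{polylog}\,N$ operations on numbers of $\mathrm{polylog}\,N$ bits. Exchanges are performed directly, and cluster sums by Proposition 1. A union bound over the operations completes the proof. $\blacksquare$

### Proof of Theorem 4.3

*Accuracy of a refresh.* By Assumption 3, $f_e'$ has no zero on $I_e$, so $z_e$ is well defined. Also $w_e\le\hat w_e\le\kappa w_e$, so $L\preceq\hat L\preceq\kappa L$.

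Let $K=L^+\hat L$, where $L^+$ is the pseudoinverse. Modulo constant vectors, $K$ is self-adjoint for the inner product $\mathcal E(\cdot,\cdot)$, with spectrum in $[1,\kappa]$. By the definition of a sweep, $SLy=y-P_Ty$ for every $y$. Since $\hat L=LK$, iteration (6) maps the error $h=x-\tilde\theta$ to

$$(I-\kappa^{-1}K)h+\kappa^{-1}P_TKh .$$

By (7) and $U\ge2\kappa$, its energy norm is at most

$$(1-\kappa^{-1}+U^{-1})\|h\|_L\le\big(1-\tfrac1{2\kappa}\big)\|h\|_L .$$

After $\lceil2\kappa\ln t_\nu\rceil$ iterations, $\|x-\tilde\theta\|_L\le\|\tilde\theta\|_L/t_\nu$, as claimed.

By (5), the differences of $\tilde\theta$ are a weighted orthogonal projection of $(z_e)$. Hence $\|\tilde\theta\|_L^2\le\sum_e\hat w_ez_e^2$, which is bounded because the $I_e$ are compact. After $x_1$ is subtracted, (2) gives

$$\|x-\tilde\theta\|=O(1/t_\nu),\tag{14}$$

with a deterministic constant that depends on the model.

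*Cost and timing.* By Lemma 4, refresh $\nu$ takes $O(\kappa\Lambda^6\ln t_\nu)$ wake-ups and $O(\kappa N\Lambda^6\ln t_\nu)$ slots. Choose $t_0\ge3$ so that the setup ends by $t_0$ and this number of slots is at most $t_\nu/\ln t_\nu$ for all $\nu$. Some $t_0\le N(\kappa\Lambda)^{O(1)}$ suffices, because $\log N\le\Lambda$.

Each refresh increases $\ln t_\nu$ by at least $1/(2\ln t_\nu)$, and so increases $(\ln t_\nu)^2$ by at least 1. There are therefore $O(\log^2t)$ refreshes by time $t$. This proves the bound on $\mathcal C_t$.

Each refresh ends by the time the next begins, and $t_{\nu+1}/t_\nu\to1$. So the refresh in use at time $t$ has $t_\nu/t\to1$.

*Statistical behavior.* Let $\bar\gamma$ be the vector of noise averages at time $t_\nu$, and let $\hat W=\mathrm{diag}(\hat w_e)$. On the coordinates $n\ne1$, (5) gives

$$\tilde\theta-\theta=(A^\top\hat WA)^{-1}A^\top\hat W(z-\delta).\tag{15}$$

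By the strong law of large numbers, $z\to\delta$ almost surely. Hence $\lambda\hat W\to\Omega:=\mathrm{diag}(\omega_e(\delta_e))$ and $\tilde\theta\to\theta$ almost surely.

Each $\delta_e$ is interior to $I_e$. The central limit theorem and the delta method therefore give $\sqrt{t_\nu}\,(z-\delta)\Rightarrow\mathcal N(0,\Omega^{-1})$. By (15) and Slutsky's theorem,

$$\sqrt{t_\nu}\,(\tilde\theta-\theta)\Longrightarrow\mathcal N\big(0,(A^\top\Omega A)^{-1}\big)=\mathcal N(0,\Sigma_c).$$

The projection onto $f_e(I_e)$ and the map $f_e^{-1}$ are Lipschitz, and $\hat W$ stays in a compact set of positive definite matrices. So $\|\tilde\theta-\theta\|\le c\|\bar\gamma\|$ for a deterministic constant $c$.

The variables $t_\nu\|\bar\gamma\|^2$ are non-negative and converge in distribution. Their means all equal $\sum_e\sigma_e^2$, which is also the mean of the limit. They are therefore uniformly integrable, and so are the variables $t_\nu\|\tilde\theta-\theta\|^2$. It follows that $t_\nu\,\mathbb E(\tilde\theta_n-\theta_n)^2\to[\Sigma_c]_{nn}$.

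By (14) and $t_\nu/t\to1$, all three limits carry over to $x(t)$. $\blacksquare$
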